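# Condition-Free Sparse Inverse Covariance Selection via Two-Rate Alternating Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for estimating a sparse $n\times n$ inverse covariance matrix have iteration bounds that grow polynomially with the accuracy or the conditioning. Interior point methods avoid this, but they work with dense matrices of order $n^2$. We show that a variant of the alternating linearization method finds an $\epsilon$-optimal primal-dual pair in $n^{\omega+2}\,\mathrm{polylog}(n/\epsilon)$ exact arithmetic operations, for every sample covariance matrix and every penalty. Here $\omega$ is the exponent of matrix multiplication, so the whole computation costs less than one dense factorization of a Newton matrix. The main step is a two-rate iteration that follows a central path with only polylogarithmically many different matrices. The result extends to linear and semidefinite programs. In particular, a linear program with $N$ nonzeros can be solved to high accuracy in $\tilde O(N^2)$ arithmetic operations, which matches the conjugate gradient bound for a single linear system.

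## 1 Introduction

The graph of a Gaussian Markov random field is the nonzero pattern of its inverse covariance matrix. Given a sample covariance matrix $\hat\Sigma\succeq0$ of order $n$ and a penalty $\rho>0$, sparse inverse covariance selection (SICS) estimates this matrix by solving
$$\min_{X\succ0}\ -\log\det X+\langle\hat\Sigma,X\rangle+\rho\|X\|_1. \tag{1}$$
The dual problem is
$$\max_{W\succ0}\ \{\log\det W+n:\ \|W-\hat\Sigma\|_\infty\le\rho\}, \tag{2}$$
where both norms are entrywise. For feasible $W$, the pair $(W^{-1},W)$ has duality gap
$$\mathrm{gap}(W)=\langle\hat\Sigma,W^{-1}\rangle+\rho\|W^{-1}\|_1-n. \tag{3}$$

Throughout, $\omega>2$ is any constant such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The values $3$ and $2.373$ are both admissible.

Scheinberg, Ma and Goldfarb [1] solved (1) by an alternating linearization method (ALM) with closed-form steps. Their $O(1/\epsilon)$ iteration bound requires a small, data-dependent step size. Lu [2] applied Nesterov's method to (2), and his bound is $O(n^2/\sqrt\epsilon)$ iterations uniformly in the data. The method of Guillot et al. [3] converges linearly, with a bound that is at least quadratic in the condition number of the solution.

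A standard interior point method (IPM) takes $O(n\log(n/\epsilon))$ steps, each of which factors a dense matrix of order about $n^2$ [2, 4, 5]. Cutting plane methods need $\tilde O(n^6)$ operations [6]. Much work has gone into sharing linear algebra between IPM steps, from Karmarkar's partial updating [7] to algorithms that run in matrix multiplication time for linear programs [8] and for semidefinite programs with many constraints [9]. These algorithms still invert one dense Newton matrix, which for SICS costs $n^{2\omega}$.

Closest to our method is the work of Xiong and Freund [10], who rescale a restarted primal-dual method by a Hessian taken on the central path. Splitting methods have also been applied to barrier subproblems in [11, 12].

**Our contribution.** We solve (1) and (2) in $\tilde O(n^{\omega+2})$ operations, with no dependence on $\hat\Sigma$ or $\rho$. This replaces $1/\sqrt\epsilon$ in Lu's uniform bound by a polylogarithm. To our knowledge it is the first condition-free, high-accuracy bound below $n^{2\omega}$.

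The bound comes from a general result for problems with $N$ linear inequalities and a matrix inequality of order $n$. We halve the duality gap using $O(\log N)$ fixed matrices and $O(\sqrt N+n)$ right-hand sides for each. For linear programs, the short-step IPM instead uses $O(\sqrt N)$ different matrices, or $O(N)$ rank-one updates.

Since the matrices change so rarely, we can afford the block Krylov solver of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [13, 14], which is costly to set up and cheap to reuse. Solvers of this kind were used for $p$-norm regression in [15]. The new ingredient here is Algorithm 1 and its analysis.

We count exact real operations $+,-,\times,\div,\sqrt{\ }$ and comparisons. This is the model in which conjugate gradients (CG) terminates finitely. We make no claim about bit complexity. Randomness affects only the running time.

**Organization of the paper.** Section 2 presents the method and its complexity for general problems. Section 3 specializes it to SICS. Section 4 compares the bounds with earlier ones. The results of Section 2 are proved in the Appendix.

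## 2 Two-Rate Alternating Linearization

Consider the problem
$$\min_{y\in\mathbb R^m}\ f(y)\equiv c^\top y-\sigma\log\det Z(y)\quad\text{s.t.}\quad z_1(y),\dots,z_N(y)\ge0,\quad Z(y)\succeq0. \tag{4}$$
Here $\sigma\ge0$, and $z(y)=(z_1(y),\dots,z_N(y),Z(y))=b+\mathcal Ay$ is an affine map into $\mathcal E=\mathbb R^N\times S^n$. When $\sigma=0$ the log-determinant term is absent. By adding trivial constraints we may assume $N\ge n\ge1$ and $N\ge2$.

We are given a strictly feasible $y^0$ and numbers $0<r\le R$. The feasible set is assumed to contain the ball of radius $r$ about $y^0$ and to have diameter at most $R$. In particular, $\mathcal A$ is injective. Let $T\ge m+N+n^\omega$ bound the cost of applying $\mathcal A$ or its transpose. Thus $T$ is essentially the cost of one first-order iteration. Put
$$C=R\|c\|+2\sigma n,\qquad \ell=\log(2R/r)+\log(2+C/\epsilon).$$
We exclude the trivial case $C=0$. The notation $\tilde O$ hides powers of $\ell$ and $\log(mN)$.

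**Centering problems.** For $d\in\mathbb R^m$ and a weight $w\ge1$, let
$$\Psi(y)=d^\top y-\sum_i\log z_i(y)-w\log\det Z(y). \tag{5}$$
Equip $\mathcal E$ with the inner product $\langle z,z'\rangle=\sum_i z_iz_i'+w\operatorname{tr}(ZZ')$. Products, inverses and square roots act blockwise, and $e=(1,\dots,1,I)$.

If $y^*$ minimizes $\Psi$, the *center* $z^*=z(y^*)$ satisfies $\mathcal A^*\big((z^*)^{-1}\big)=d$. We measure the distance between positive definite elements of $\mathcal E$ by
$$J(z,z')=\langle z-z',\,z'^{-1}-z^{-1}\rangle=\langle z,z'^{-1}\rangle+\langle z',z^{-1}\rangle-2\langle e,e\rangle .$$
This function is nonnegative, symmetric and convex in each argument.

Let $\bar z=(\bar z_1,\dots,\bar z_N,LL^\top)\succ0$ be an estimate of $z^*$. It need not lie in $b+\operatorname{range}\mathcal A$. The rescaling $z_i\mapsto z_i/\bar z_i$, $Z\mapsto L^{-1}ZL^{-\top}$ sends $\bar z$ to $e$, preserves $J$, and changes $\Psi$ by a constant. We keep the names $\mathcal A,b,z^*$ for the rescaled objects and set $M=\mathcal A^*\mathcal A$. This matrix is positive definite and can be applied to a vector in $O(T)$ operations.

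**The basic iteration.** Split (5) into the barrier and the linear term restricted to $b+\operatorname{range}\mathcal A$. The reflected proximal maps of the two parts are
$$\phi(u)=(u^2+4e)^{1/2},\qquad \psi(v)=2\big[b+\mathcal AM^{-1}(\mathcal A^*(v-b)-d)\big]-v .$$
With step size one, the symmetric method underlying the ALM of [1] is the Peaceman–Rachford iteration $u\leftarrow\psi(\phi(u))$ [16]. Its primal iterate is $(u+\phi(u))/2$.

The linear part of $\psi$ is the reflection $Q=2\mathcal AM^{-1}\mathcal A^*-I$, so $\psi$ is an affine isometry. It maps $v^*=z^*+(z^*)^{-1}$ to $u^*=z^*-(z^*)^{-1}$.

To stay within our model, we define the matrix block of $\phi(u)$ by a finite computation. Let $U$ be the matrix block of $u$. Start from $V=U^2+4I$ and repeat Heron's step $V\leftarrow\frac12\big(V+V^{-1}(U^2+4I)\big)$ until
$$w\operatorname{tr}(V^2-U^2-4I)\le 1/32. \tag{6}$$

**Two rates.** After a long step along the central path we have $J(e,z^*)=O(N)$, but $\|u^*\|^2$ may be of order $N^2$. The usual analysis then needs order $N$ iterations to reduce $J$ by a constant factor. Order $\sqrt N$ would suffice for the scalar blocks, were it not for the $O(\sqrt N)$ coordinates with $|u_i^*|>\sqrt N$. These coordinates are not known in advance.

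Algorithm 1 therefore maintains a set $F\subseteq\{1,\dots,N\}$ of *fast* coordinates, which take $K$ steps for each step of the others. This is borrowed from multirate integration of differential equations [17]. We write $u_F$ for the fast part of $u$ and $u_{\bar F}$ for the rest, including the matrix block. Where the method of [1] skips an unsafe step, ours shortens the step and declares the offending coordinates fast.

> **Algorithm 1: Two-rate ALM**
>
> **Input:** $\bar z\succ0$ and an integer $K$. Rescale so that $\bar z=e$. Set $u=0$ and $F=\emptyset$.
>
> **For** $k=1,\dots,16K$:
>
> 1. Set $u^1=u$. For $j=1,\dots,K$, set $v^j=\phi(u^j)$, $\ u^{j+1}_F=\psi(v^j)_F$ and $u^{j+1}_{\bar F}=u_{\bar F}$.
> 2. Set $\hat u_F=u_F^{K+1}$, $\ \hat u_{\bar F}=\psi\big(\frac1K\sum_{j=1}^Kv^j\big)_{\bar F}$ and $z^k=\frac1{2K}\sum_{j=1}^K(u^j+v^j)$.
> 3. Set $u\leftarrow u+\tau_k(\hat u-u)$, with the largest $\tau_k\in(0,1]$ that keeps $|u_i|\le K$ for all scalar coordinates $i\notin F$.
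> 4. For each scalar coordinate $i\notin F$ with $|u_i|=K$, add $i$ to $F$ and set $u_i=0$.
>
> **Output:** $\bar z^+=\sum_k\tau_kz^k/\sum_k\tau_k$, with the rescaling undone.

**Theorem 2.1.** *Suppose that $J(\bar z,z^*)\le\Delta$, where $\Delta\ge1$, and that $K\ge\max\{6,\sqrt\Delta,\Delta/w\}$. Then $|F|\le11\Delta/K$ throughout Algorithm 1, $\bar z^+\succ0$, and*
$$J(\bar z^+,z^*)\le\tfrac14J(\bar z,z^*)+\tfrac1{128}.$$
*The algorithm solves at most $43K$ linear systems, all with the same matrix $M$. It uses $O\big(KT\log(wKn)+\Delta^2\big)$ further operations.*

**Continuation.** We combine Algorithm 1 with the usual two-stage path of [4, 5]. Let
$$B(y)=-\sum_i\log z_i(y)-\frac Nn\log\det Z(y),\qquad c_0=-\nabla B(y^0).$$

> **Algorithm 2: Two-rate ALM with continuation**
>
> Set $\bar z=z(y^0)$, $\Delta=16N$ and $K=\lceil4\sqrt N\rceil+16n$. Let $\Psi$ run through the following functions of the form (5):
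>
> - $B+2^{-k}c_0^\top y$, for $k=0,\dots,\lceil\log_2(R/r)\rceil$;
> - $B$;
> - $B+tf$, for $t=t_1,2t_1,4t_1,\dots$ with $t_1=2N/C$, ending with the first $t\ge6N/\epsilon$.
>
> For each $\Psi$, update $\bar z$ by $\lceil\log_4(16\Delta)\rceil$ calls of Algorithm 1.
>
> Finally, rescale so that $\bar z=e$ and return $\hat y=\arg\min_y\|z(y)-e\|$.

**Theorem 2.2.** *Algorithm 2 returns a strictly feasible $\hat y$ with $f(\hat y)\le\inf f+\epsilon$, the infimum being over the feasible set. It uses $O(\ell\log N)$ matrices $M$ and solves $O(\sqrt N+n)$ systems with each. It uses $\tilde O\big((\sqrt N+n)T+N^2\big)$ further operations.*

Both theorems are deterministic and allow any exact linear solver. We use the following one, which is due to Eberly et al. [13, 14]. The Appendix includes a proof of the version we need.

**Lemma 2.3.** *Let $M\succ0$ have order $m$, suppose that it can be applied to a vector in $O(T)$ operations with $T\ge m$, and let $1\le s\le m$. After preprocessing of expected cost $\tilde O(mT+ms^2)$, each system with matrix $M$ can be solved exactly in $\tilde O(mT/s+ms)$ operations.*

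Take $s=\min\{K,m\}$. Since $K^2=O(N+n^2)=O(T)$, the preprocessing and the $O(K)$ solves for one matrix cost $\tilde O((m+K)T)$ in total. With Theorem 2.2, this proves the general bound.

**Theorem 2.4.** *A strictly feasible $\epsilon$-optimal solution of (4) can be computed in an expected number of operations bounded by*
$$\tilde O\big((m+n+\sqrt N)\,T+N^2\big).$$

## 3 Two-Rate ALM for SICS

We apply the method to the dual problem (2). Let $y$ be the upper triangle of a symmetric matrix $Y$, so that $m=n(n+1)/2$. Take $Z(y)=\hat\Sigma+Y$, the $N=2m$ scalar constraints $\rho\pm Y_{ij}\ge0$, $c=0$ and $\sigma=1$. Applying $M$ amounts to forming $\bar Z^{-1}Y\bar Z^{-1}$ and an entrywise product, and $T=O(n^\omega)$.

Start from $Y^0=\frac\rho2I$. A change of $y$ of length at most $\rho/3$ changes $Y$ by less than $\rho/2$ in spectral norm. Since $\hat\Sigma\succeq0$, we may take $r=\rho/3$ and $R=2n\rho$. Thus $R/r=6n$ and $C=2n$, and neither depends on the data.

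**Theorem 3.1.** *For every $\hat\Sigma\succeq0$, $\rho>0$ and $\epsilon\in(0,1)$, one can compute a feasible $W$ for (2) with $\mathrm{gap}(W)\le\epsilon$ in $n^{\omega+2}\,\mathrm{polylog}(2n/\epsilon)$ expected operations. If $X^*$ solves (1), then also*
$$(1-\epsilon/n^2)X^*\preceq W^{-1}\preceq(1+\epsilon/n^2)X^*. \tag{7}$$

*Proof.* Put $\eta=\epsilon/n^2$ and $\delta=(\eta/6)^2$. Theorem 2.4 gives a $\delta$-optimal $W$ within the stated cost. Let $\lambda_i$ be the eigenvalues of $X^*W$. Since $(X^*)^{-1}$ solves (2), we have $\sum_i(\lambda_i-1)\le0$. Therefore
$$\sum_i(\lambda_i-1-\log\lambda_i)\le-\sum_i\log\lambda_i\le\delta .$$
It follows that $\lambda_i\in[\frac12,2]$. On this interval $\lambda-1-\log\lambda\ge(\lambda-1)^2/8$, so $|\lambda_i^{-1}-1|\le2\sqrt{8\delta}\le\eta$. This is (7).

By (7), $|(W^{-1}-X^*)_{ij}|\le\eta\sqrt{X^*_{ii}X^*_{jj}}$. Using $\langle\hat\Sigma,X^*\rangle+\rho\|X^*\|_1=n$ in (3), we obtain
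$$\mathrm{gap}(W)\le\eta\langle\hat\Sigma,X^*\rangle+\eta n\rho\operatorname{tr}X^*\le\eta n^2=\epsilon.\qquad\square$$

Rectangular matrix multiplication lowers the exponent further. Take $s=\lceil n^{9/8}\rceil$ in Lemma 2.3. Its preprocessing makes $O(n^2)$ products with $M$, which can be done in groups of $n$. A group requires two matrix products of shape $n\times n\times n^2$, costing $O(n^{3.252})$ [18]. The remaining preprocessing costs $\tilde O(n^{4.25})$, and the $O(n)$ solves cost $\tilde O(n^{15/8+\omega}+n^{33/8})$. With $\omega=2.373$, SICS is thus solved in $\tilde O(n^{4.252})$ operations.

## 4 Comparison with Earlier Bounds

### 4.1 Covariance selection

Table 1 lists bounds that hold uniformly in $\hat\Sigma$ and $\rho$. Logarithmic factors are omitted, and a spectral decomposition is charged $n^\omega$.

**Table 1: Operation counts for SICS**

| Method | General $\omega$ | $\omega=3$ |
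|---|---|---|
| Nesterov's method on the dual [2] | $n^{\omega+2}/\sqrt\epsilon$ | $n^5/\sqrt\epsilon$ |
| IPM with dense factorizations | $n^{2\omega+1}$ | $n^7$ |
| IPM with exact CG | $n^{\omega+3}$ | $n^6$ |
| One dense Newton factorization | $n^{2\omega}$ | $n^6$ |
| Theorem 3.1 | $n^{\omega+2}$ | $n^5$ |

### 4.2 Linear and semidefinite programs

For a linear program with $N$ nonzeros, we have $m\le N$ and $T=O(N)$. Theorem 2.4 gives $\tilde O(N^2)$ operations. The corresponding bounds are $\tilde O(N^{2.5})$ for an IPM with exact CG, and no less than $N^\omega$ for the method of [8]. The theorem uses $\mathcal A$ only through products, so it also covers constraint matrices given by fast transforms.

For a semidefinite program of order $n$ with $m\ge n$ constraint matrices and $O(n^\omega)$ nonzeros in total, the bound is $\tilde O(mn^\omega)$. For example, the Lovász theta function of any $n$-vertex graph can be computed to high accuracy in $\tilde O(n^{\omega+2})$ operations. For $m$ of order $n^2$, the bound of [9] is $\tilde O(n^{4.5}+n^{2\omega})$. The recent preprint [19] obtains $\tilde O(mn^{5/2+\zeta})$ for $n\le m\le n^2$ and any fixed $\zeta>0$. Those two results allow dense constraint matrices, for which we claim no improvement.

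### 4.3 Precision

We report no numerical experiments. The Krylov matrices in Lemma 2.3 are very ill-conditioned, and block Krylov solvers are known to need long words in finite precision [20]. Whether the same exponents can be attained in bit operations remains open.

## References

[1] K. Scheinberg, S. Ma and D. Goldfarb. Sparse inverse covariance selection via alternating linearization methods. NIPS, 2010.

[2] Z. Lu. Smooth optimization approach for sparse covariance selection. SIAM J. Optim., 19, 2009.

[3] D. Guillot, B. Rajaratnam, B. Rolfs, A. Maleki and I. Wong. Iterative thresholding algorithm for sparse inverse covariance estimation. NIPS, 2012.

[4] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[5] L. Vandenberghe, S. Boyd and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. SIAM J. Matrix Anal. Appl., 19, 1998.

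[6] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. STOC, 2020.

[7] N. Karmarkar. A new polynomial-time algorithm for linear programming. Combinatorica, 4, 1984.

[8] M. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[9] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang. Solving SDP faster: a robust IPM framework and efficient implementation. FOCS, 2022.

[10] Z. Xiong and R. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942.

[11] T. Lin, S. Ma, Y. Ye and S. Zhang. An ADMM-based interior-point method for large-scale linear programming. arXiv:1805.12344.

[12] G. B. Pereira and P. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084.

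[13] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Solving sparse rational linear systems. ISSAC, 2006.

[14] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann and G. Villard. Faster inversion and other black box matrix computations using efficient block projections. ISSAC, 2007.

[15] M. Ghadiri, R. Peng and S. Vempala. The bit complexity of efficient continuous optimization. FOCS, 2023.

[16] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 16, 1979.

[17] C. W. Gear and D. R. Wells. Multirate linear multistep methods. BIT, 24, 1984.

[18] F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. SODA, 2018.

[19] Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657.

[20] R. Peng and S. Vempala. Solving sparse linear systems faster than matrix multiplication. SODA, 2021.

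[21] M. Morf. Doubling algorithms for Toeplitz and related equations. ICASSP, 1980.

[22] R. Bitmead and B. Anderson. Asymptotically fast solution of Toeplitz and related systems of linear equations. Linear Algebra Appl., 34, 1980.

[23] V. Pan. *Structured Matrices and Polynomials.* Birkhäuser, 2001, Chapter 5.

## 5 Appendix

We begin with two lemmas about $J$. The first is the standard identity for a reflected proximal map [16], with an allowance for the inexact square root.

**Lemma 5.1.** *For every $u\in\mathcal E$, the point $z=(u+\phi(u))/2$ is positive definite, and*
$$\|\psi(\phi(u))-u^*\|^2\le\|u-u^*\|^2-4J(z,z^*)+\tfrac1{32}.$$
*Condition (6) is reached after $O(\log(wn(2+\|U\|_F)))$ Heron steps.*

*Proof.* Every Heron iterate $V$ is a positive definite function of $U$. For scalars with $v^2\ge a>0$, the step $v_+=(v+a/v)/2$ satisfies
$$0\le v_+^2-a=\frac{(v^2-a)^2}{4v^2}\le\frac{v^2-a}4 .$$
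This gives the step count and shows that $V^2\succeq U^2+4I$.

The matrices $Z=(V+U)/2$ and $S=(V-U)/2$ are therefore positive definite and commute. They satisfy $ZS=(V^2-U^2)/4\succeq I$, so $S\succeq Z^{-1}$. Hence
$$\begin{aligned}\|U-U^*\|_F^2-\|V-V^*\|_F^2&=-4\operatorname{tr}\big((Z-Z^*)(S-(Z^*)^{-1})\big)\\&\ge4\big[\operatorname{tr}(Z(Z^*)^{-1})+\operatorname{tr}(Z^*Z^{-1})-2n\big]-\operatorname{tr}(V^2-U^2-4I).\end{aligned}$$
The same computation applies to each scalar block, without the last term. Add the blocks with their weights and use (6). Finally, $\|\psi(\phi(u))-u^*\|=\|\phi(u)-v^*\|$ because $\psi$ is an isometry. $\square$

**Lemma 5.2.** *If $J(p,z)\le1$, then $\sqrt{J(p,q)}\le\sqrt{J(p,z)}+2\sqrt{J(z,q)}$ for every $q\succ0$.*

*Proof.* Rescale so that $z=e$. Put $c_p=(p^{1/2}+p^{-1/2})/2$ and $s_p=(p^{1/2}-p^{-1/2})/2$, and likewise for $q$. Extending the weighted Frobenius norm to nonsymmetric matrix blocks, we have
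$$\sqrt{J(p,q)}=\|p^{1/2}q^{-1/2}-p^{-1/2}q^{1/2}\|=2\|s_pc_q-c_ps_q\|.$$
In particular, $\sqrt{J(p,e)}=2\|s_p\|$ and $\sqrt{J(e,q)}=2\|s_q\|$. As $w\ge1$, the spectral norm of $s_p$ is at most $1/2$. Also $e\preceq c_q\preceq e+|s_q|$, and similarly for $p$. Thus
$$\|s_pc_q\|\le\|s_p\|+\tfrac12\|s_q\|,\qquad\|c_ps_q\|\le\tfrac32\|s_q\|.$$
Adding these bounds proves the lemma. $\square$

**Proof of Theorem 2.1.** We work in the rescaled space and write $J(z)=J(z,z^*)$ and $J_0=J(e)$. At the start of each iteration, $|u_i|<K$ for all scalar $i\notin F$, so $\tau_k$ is well defined. Each $z^k$ is positive definite by Lemma 5.1, and hence so is $\bar z^+$.

*A potential function.* For $i\in F$, let $a_i=\pm K$ be the value of $u_i$ just before it was reset in Step 4. Define
$$\Phi(u)=\|u_{\bar F}-u^*_{\bar F}\|^2+\frac1K\|u_F-u^*_F\|^2+\sum_{i\in F}(a_i-u_i^*)^2 .$$
Lemma 5.1, applied to $u^j$, gives
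$$\|\psi(v^j)_{\bar F}-u^*_{\bar F}\|^2+\|u^{j+1}_F-u_F^*\|^2\le\|u_{\bar F}-u^*_{\bar F}\|^2+\|u^j_F-u_F^*\|^2-4J\Big(\frac{u^j+v^j}2\Big)+\frac1{32}.$$
Average over $j=1,\dots,K$. The fast terms telescope. Since $\psi$ is affine and both $J$ and the squared norm are convex, we get
$$\Phi(\hat u)\le\Phi(u)-4J(z^k)+\tfrac1{32}.$$

By convexity of $\Phi$, Step 3 changes the potential by at most $\tau_k\big(\frac1{32}-4J(z^k)\big)$. Moving $i$ into $F$ in Step 4 increases it by exactly $(u_i^*)^2/K$. Its initial value is $\|u^*\|^2$. After any number of iterations we therefore have
$$\Phi(u)+4\sum_k\tau_kJ(z^k)\le\|u^*\|^2+\frac1K\sum_{i=1}^N(u_i^*)^2+\frac1{32}\sum_k\tau_k. \tag{8}$$

For scalar $i\notin F$, put $a_i=u_i$. Then $|a_i|\le K$ for all $i$, and $\Phi(u)\ge\sum_{i=1}^N(a_i-u_i^*)^2$. Expanding these squares in (8) cancels the scalar part of $\|u^*\|^2$. Using $\sum_ia_i^2\ge K^2|F|$, we obtain
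$$\frac{K^2}2|F|+4\sum_k\tau_kJ(z^k)\le\sum_{i=1}^N\Big(2a_iu_i^*-\frac{a_i^2}2\Big)+\frac1K\sum_{i=1}^N(u_i^*)^2+w\|U^*\|_F^2+\frac1{32}\sum_k\tau_k. \tag{9}$$

*Bounding the right side.* Let $h(\lambda)=\lambda+\lambda^{-1}-2$, so that $(\lambda-\lambda^{-1})^2=h(\lambda)(h(\lambda)+4)$. Write $h_i=h(z_i^*)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Z^*$. Then
$$J_0=\sum_ih_i+w\sum_lh(\lambda_l)\le\Delta .$$
We have the following estimates.

- If $h_i\le4$, then $2a_iu_i^*-a_i^2/2\le2(u_i^*)^2\le16h_i\le3Kh_i$.
- If $h_i>4$, then $|u_i^*|\le\sqrt2\,h_i$, so $2a_iu_i^*-a_i^2/2\le2K|u_i^*|\le3Kh_i$.
- For every $i$, $(u_i^*)^2/K\le h_i(\Delta+4)/K\le2Kh_i$.
- Since $h(\lambda_l)\le\Delta/w\le K$, we have $w\|U^*\|_F^2\le2Kw\sum_lh(\lambda_l)$.

Substituting them in (9) yields
$$\frac{K^2}2|F|+4\sum_k\tau_kJ(z^k)\le5KJ_0+\frac1{32}\sum_k\tau_k. \tag{10}$$

Since $\sum_k\tau_k\le16K$, it follows that
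$$|F|\le(10\Delta+1)/K\le11\Delta/K\le11K.$$
Every iteration with $\tau_k<1$ enlarges $F$. At least $5K$ of the $16K$ iterations therefore have $\tau_k=1$, so $\sum_k\tau_k\ge5K$ at the end. Dividing (10) by $4\sum_k\tau_k$ and using the convexity of $J$ gives $J(\bar z^+)\le J_0/4+1/128$.

*Cost.* We store the principal submatrix $Q_{FF}$. Since $Q$ is self-adjoint, one solve supplies the new row and column when an index joins $F$.

Within Step 1, the slow part $v_{\bar F}$ of $v^j$ does not depend on $j$. Thus
$$\psi(v^j)_F=\psi(0_F,v_{\bar F})_F+Q_{FF}v_F^j .$$
Step 1 therefore takes one solve, one matrix square root, and $O(T+K|F|^2)$ other operations. Step 2 takes one more solve. The total number of solves is at most $32K+11K$.

The work on fast coordinates is $O(K^2|F|^2)=O(\Delta^2)$. By (8) and $\|u^*\|^2\le\Delta(\Delta+4)$, we have $\|U\|_F=O(K^2)$ throughout. Each square root thus takes $O(\log(wKn))$ Heron steps. These steps, and the Cholesky factorization used for rescaling, cost $O(n^\omega)$ each. $\square$

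**Proof of Theorem 2.2.** For strictly feasible $y$ and feasible $y'$,
$$\nabla B(y)^\top(y'-y)=2N-\sum_i\frac{z_i(y')}{z_i(y)}-\frac Nn\operatorname{tr}\big(Z(y)^{-1}Z(y')\big)\le2N. \tag{11}$$
Taking $y=y^0$ and letting $y'$ range over the ball of radius $r$ shows that $\|c_0\|\le2N/r$.

The weights in Algorithm 2 are $N/n$ and $N/n+t\sigma$. Hence $w\ge1$ and $\Delta/w\le16n\le K$. Since $t_1\sigma\le N/n$, the weight at most doubles from one function to the next.

*Consecutive centers are close.* Let $\Psi,\Psi'$ be consecutive functions, with minimizers $y,y'$. Let $J'$ denote $J$ with the weight of $\Psi'$. Then
$$J'(z(y),z(y'))=\big(\nabla\Psi'(y)-\nabla\Psi'(y')\big)^\top(y-y')=\nabla\Psi'(y)^\top(y-y').$$
This is at most $2N$ in each of the four possible cases.

1. If $\Psi=B+g$ and $\Psi'=B+2g$, then $\nabla\Psi'(y)=-\nabla B(y)$, and (11) applies.
2. If a linear term is halved, the two weights agree. The bound follows from case 1 and the symmetry of $J$.
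3. If $\Psi'=B$, then $\nabla\Psi'(y)=-2^{-k}c_0$ with $2^{-k}\le r/R$. The expression is at most $(r/R)(2N/r)R=2N$.
4. If $\Psi=B$, then $\nabla B(y)=0$, and the identity in (11) gives $\operatorname{tr}(Z(y)^{-1}Z(y'))\le2n$. The expression equals $t_1\nabla f(y)^\top(y-y')\le t_1(R\|c\|+2\sigma n)=2N$.

*Tracking the centers.* We show by induction that $J(\bar z,z(y))\le1/8$ after the calls for $\Psi$. For the first function, $\bar z$ starts at the exact center. If the claim holds for $\Psi$, then $J'(\bar z,z(y))\le1/4$, and Lemma 5.2 gives
$$J'(\bar z,z(y'))\le\big(\tfrac12+2\sqrt{2N}\big)^2\le16N=\Delta .$$
In either situation Theorem 2.1 applies to each of the following calls. Together they reduce the distance to at most $\frac1{16}+\frac1{96}<\frac18$.

*The output.* Let $\Psi=B+tf$ be the last function, with minimizer $y^*$ and center $z^*$. Rescale so that $\bar z=e$. Every eigenvalue $\lambda$ of a block of $z^*$ satisfies $(\lambda-1)^2/\lambda\le1/8$. Hence $\lambda\le2$ and
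$$\|z^*-e\|^2\le2J(e,z^*)\le\tfrac14 .$$
The point $\hat z=z(\hat y)$ is the projection of $e$ onto an affine space containing $z^*$. Therefore $\|\hat z-e\|^2+\|\hat z-z^*\|^2\le1/4$.

All eigenvalues of $\hat z$ and $z^*$ thus lie in $[\frac12,\frac32]$. It follows that $\hat y$ is strictly feasible and that
$$\Psi(\hat y)-\Psi(y^*)\le J(\hat z,z^*)\le4\|\hat z-z^*\|^2\le1,\qquad B(y^*)-B(\hat y)\le2N\log3 .$$
Since $t\nabla f(y^*)=-\nabla B(y^*)$, convexity and (11) give $t(f(y^*)-\inf f)\le2N$. Adding the three bounds,
$$t\big(f(\hat y)-\inf f\big)\le1+2N\log3+2N\le6N\le t\epsilon .$$

There are $O(\ell)$ functions and $O(\log N)$ calls for each. The final projection takes one more matrix and one solve. Since $\log w=O(\ell+\log N)$, the cost follows from Theorem 2.1. $\square$

**Proof of Lemma 2.3.** We use the following result of Morf and of Bitmead and Anderson [21, 22, 23]. Let $S$ be the down-shift matrix. Suppose that a real $m\times m$ matrix $A$ is given by a factorization of $A-SAS^\top$ with inner dimension $\alpha$. In $\tilde O(\alpha^2m)$ operations, one can either detect that $A$ is singular or represent $A^{-1}$ so that it can be applied in $\tilde O(\alpha m)$ operations. Their algorithm is run on $A^\top A$, so no assumption on the minors of $A$ is needed.

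Pad $M$ with an identity block so that $m=qs$. For $\gamma>0$, define
$$P=[I_s\ \cdots\ I_s]^\top,\qquad D=\operatorname{Diag}(\gamma I_s,\gamma^2I_s,\dots,\gamma^qI_s),\qquad G=DMD,$$
$$\mathcal K=[P,\ GP,\ \dots,\ G^{q-1}P],\qquad\mathcal H=\mathcal K^\top G\mathcal K=\big(P^\top G^{i+j+1}P\big)_{i,j=0}^{q-1}.$$
If $\mathcal K$ is nonsingular, then $M^{-1}=D\mathcal K\mathcal H^{-1}\mathcal K^\top D$.

The blocks of $\mathcal H$ are found with at most $2m$ products with $M$. Permuting rows and columns turns $\mathcal H$ into an $s\times s$ array of Toeplitz blocks, to which the quoted result applies with $\alpha=2s$. Applying $\mathcal K^\top$ to a vector costs $O(qT)$, and so does applying $\mathcal K$ by Horner's rule. These are the stated costs.

It remains to choose $\gamma$. The determinant of $\mathcal K$ is a polynomial in $\gamma$ of degree at most $2m^3$. If it is not identically zero, a random $\gamma\in\{1,\dots,4m^3\}$ succeeds with probability at least $1/2$. A failure makes $\mathcal H$ singular, so it is detected and we draw again.

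To see that the polynomial is nonzero, let $\gamma\to0$. With $\beta_1\le\beta_2$ the extreme eigenvalues of $M$, we have $\beta_1D^2\preceq G\preceq\beta_2D^2$. By the Courant–Fischer theorem, $G$ has an orthonormal eigenbasis $O=[O_1,\dots,O_q]$ such that
$$GO_k=\gamma^{2k}O_k\Lambda_k,$$
where $\Lambda_k$ is an $s\times s$ diagonal matrix with entries in $[\beta_1,\beta_2]$.

Let $x=(x_1,\dots,x_q)$ be a column of $O_k$, split into blocks of length $s$. Estimating $x^\top Gx$ and $x^\top G^{-1}x$ gives
$$\sum_l\gamma^{2l}\|x_l\|^2\le\frac{\beta_2}{\beta_1}\gamma^{2k},\qquad\sum_l\gamma^{-2l}\|x_l\|^2\le\frac{\beta_2}{\beta_1}\gamma^{-2k}.$$
Hence $\|x_l\|=O(\gamma)$ for $l\ne k$, and so $|\det(O_k^\top P)|\to1$.

Block $(k,i)$ of $O^\top\mathcal K$ is $\gamma^{2ki}\Lambda_k^iO_k^\top P$, for $1\le k\le q$ and $0\le i<q$. Expand the determinant as a sum over permutations. By the rearrangement inequality, the smallest total exponent $\nu$ of the factors $\gamma^{2ki}$ occurs exactly for the permutations that match block row $k$ with block column $q-k$. Consequently
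$$|\det\mathcal K|=\gamma^{\nu}\Big(\prod_{k=1}^q\big|\det(\Lambda_k^{q-k}O_k^\top P)\big|+O(\gamma^2)\Big).$$
The product stays bounded away from zero, so $\det\mathcal K\ne0$ for all sufficiently small $\gamma>0$. $\square$
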